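# Global Optima from Random Initialization in Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-and-sparse blind deconvolution asks for a kernel of length $k$ and a sparse random signal, given their convolution. Zhang, Kuo and Wright posed it as the minimization of a whitened $\ell^4$ objective over a sphere. For incoherent kernels, they proved that the local minima in a sublevel set lie near shift truncations of the kernel, and they suggested that this holds on the whole sphere. We show that (i) this is false, even for almost perfectly conditioned and incoherent kernels, and (ii) gradient descent does not need it. For *every* kernel and all but $o(k)$ window lengths $n\ge k$, gradient descent from one uniformly random point reaches the *global* minimum, up to a factor $1-\varepsilon$, in $n$ steps with high probability. The sparsity rate may be constant, and the polynomial sample size does not depend on coherence or conditioning. A window of length $O(k)$ recovers the whole kernel and the signal to any fixed accuracy.

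## 1 Introduction

In blind deconvolution one observes $y=a_0\circledast x_0$ and seeks both factors, up to scale and shift. In spike sorting, microscopy and image deblurring, $a_0$ is short and $x_0$ is sparse. The kernels in these applications are often smooth, so their shifts are highly coherent and their convolution matrices are badly conditioned.

Zhang, Kuo and Wright [ZKW18] whiten the windows of $y$ and search the sphere for a filter whose output has large $\ell^4$ norm. Their analysis is geometric. They identify a region without bad local minima, and initialize inside it using a piece of the data. This requires a kernel whose coherence is small relative to its conditioning. For a generic kernel it also requires a sparsity rate $\theta\lesssim k^{-2/3}$. They leave the rest of the sphere as an open problem.

This paper shows that the rest of the sphere can contain bad local minima, and that a randomly initialized descent avoids them. The reason is the shift symmetry. A nearly optimal filter has many nearly orthogonal translates, so a random point is unusually well correlated with one of them. Gradient descent runs a race between all such accidental correlations. We prove that the race has a single winner, and that the winner has a nearly optimal shape.

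### 1.1 Related Works

The $\ell^4$ criterion goes back to minimum entropy deconvolution [Wig78, Don81] and blind equalization [SW90]. Doubly infinite equalizers have no bad local optima [SW90], but finite ones do [LLD95]. Convergence guarantees for finite equalizers, such as [SJ00], assume a good initial point.

For the short-and-sparse problem, [KLZW19] proves exact recovery for incoherent kernels with $\theta\lesssim k^{-1/2}$ at best, using a regional analysis and a data-driven initialization. The convex method of [SD21] allows constant $\theta$, but needs an initial approximation of the kernel. Whole-sphere results are known for multichannel deconvolution with an invertible kernel [LB18], and for incoherent unit-norm tight frames of small redundancy [QZL+19]. The frames that arise here have columns of unequal norms and may be coherent.

For orthogonal tensors, it is classical that the largest initial coordinate wins [AGH+14]. Random initialization has also been analyzed for orthogonal dictionaries [GBW19], phase retrieval [CCFM19] and random tensors [WZ22]. In those problems the optimizers are known, at least approximately. Here they are not, and neither are the other critical points. We borrow the leave-one-out idea used in [CCFM19], the monotonicity of power steps for convex functions [KR02], and the isoperimetric approach to Gaussian large deviations [Led96].

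### 1.2 Assumptions and Notations

We observe $y(i)=\sum_{t=0}^{k-1}a_0(t)x_0(i-t)$, with indices modulo $m$. The kernel $a_0$ is an arbitrary unit vector. The entries of $x_0$ are i.i.d. $\mathrm{BG}(\theta)$: standard normal with probability $\theta$, and zero otherwise.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal P_{\mathbb S}[v]=v/\|v\|$, and $s_l[\cdot]$ for the shift by $l$. Products, powers, scalar functions and inequalities of vectors are entrywise. The constants $C,c$ are absolute, and $C_\omega$ depends only on $\omega$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in everything except the accuracy $\varepsilon$.

## 2 Problem Formulation and Main Results

### 2.1 The Whitened Objective

Fix a window length $n\ge k$ and put $N=n+k-1$. The window $y_i=(y(i+j))_{0\le j<n}$ equals $A_0x_i$, where $x_i=(x_0(i+j))_{-k<j<n}$ and $A_0\in\mathbb R^{n\times N}$ is a convolution matrix of full row rank. Let $Y=[y_1,\dots,y_m]$ and $\hat y_i=(YY^T/m)^{-1/2}y_i$. We study
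$$\min_{\|q\|=1}\ \psi(q)=-\frac1{4m}\sum_{i=1}^m\langle \hat y_i,q\rangle^4 .$$
Up to scaling, this is the objective of [ZKW18], with $n$ used as the kernel length. Its population version is an increasing affine function of
$$\varphi(q)=-\tfrac14\|A^Tq\|_4^4,\qquad A=(A_0A_0^T)^{-1/2}A_0 .$$
The columns $a_1,\dots,a_N$ of $A$ are the preconditioned shift truncations. As in [ZKW18], $\kappa$ is the condition number of $A_0$ and $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$.

The combined response of the kernel and the filter is $\zeta(q)=\mathcal P_{\mathbb S}[A_0^T(YY^T)^{-1/2}q]$. The largest possible value of $\|\zeta(q)\|_4^4$ is
$$\Lambda_n=\max_{0\ne w\in\mathbb R^n}\frac{\|a_0*w\|_4^4}{\|a_0*w\|^4}=\max_{\|q\|=1}\|A^Tq\|_4^4 .$$
It is nondecreasing in $n$. Since $\sum_l\|a_l\|^2=n$, testing the longest column gives, for every $n\geq1$,
$$(n/N)^2\le\max_l\|a_l\|^4\le\Lambda_n\le1. \tag{2.1}$$
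In particular $\Lambda_n\ge1/4$ for $n\ge k$.

### 2.2 Spurious Local Minima

**Theorem 2.1.** For every $\varepsilon>0$ and all sufficiently large $k$, there is a kernel in $\mathbb R^k$ with the following property. For every $n\ge k$ we have $\kappa\le1+\varepsilon$ and $\mu\le\varepsilon$, and $\varphi$ has a local minimizer $\bar q$ on the sphere with
$$\|A^T\bar q\|_4^4\le\varepsilon,\qquad|\langle\bar q,a_l\rangle|\le\varepsilon\|a_l\|\quad\text{for all }l .$$

Thus a local minimizer can be almost orthogonal to every shift truncation. The proof is in Appendix C.

### 2.3 Global Optima from a Random Start

**Definition 2.2.** The length $n$ is *$\delta$-regular* if $\Lambda_{n-\ell}\ge(1-\delta)\Lambda_n$, where $\ell=\lfloor n^{1-\delta}\rfloor$.

For every kernel, almost all lengths are regular. Take $n\ge k$ large enough that $\ell\le n/2$. By (2.1), $\Lambda_{n-\ell}\ge1-4k/n$, so every $n\ge4k/\delta$ is regular. An irregular $n<4k/\delta$ has $\Lambda_n-\Lambda_{n-\ell}>\delta/4$. By telescoping, these differences sum to at most $(4k/\delta)^{1-\delta}$. Hence at most $C_\delta k^{1-\delta}$ lengths are irregular. In particular, for large $k$, a random $n\in[k,1.01k]$ is regular w.h.p.

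> **Algorithm 1.** Input: $y$, $k$, $n$, and a step size $\tau\in(0,\infty]$.
> 1. Draw $q_0$ uniformly from the sphere.
> 2. Iterate $q_{t+1}=\mathcal P_{\mathbb S}[q_t-\tau\nabla\psi(q_t)]$.
> 3. Output $\bar x(i)=\langle\hat y_i,q_n\rangle$ and $\bar a=\mathcal P_{\mathbb S}\big[\big(\sum_iy(i+j)(\bar x(i)^3-3\bar x(i))\big)_{-k<j<n+k-1}\big]$.

For $\tau=\infty$, step 2 reads $q_{t+1}=\mathcal P_{\mathbb S}[-\nabla\psi(q_t)]$. This is the iteration of [Wig78].

**Theorem 2.3 (Main Result).** For every $\varepsilon>0$ there is $\delta>0$ such that the following holds. Let $a_0$ be any kernel, let $n\ge k$ be $\delta$-regular, and suppose that
$$1/n\le\theta\le0.9,\qquad m\ge\theta^2n^8,\qquad\theta\le\min\{\tau,1\}\le\theta n^{1/5}. \tag{2.2}$$
Then w.h.p., for all $t\ge n$,
$$\psi(q_t)\le(1-\varepsilon)\min_{\|q\|=1}\psi(q)\qquad\text{and}\qquad\|\zeta(q_t)\|_4^4\ge(1-\varepsilon)\Lambda_n .$$

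The step $\tau=\theta$ is always allowed, and $\tau=\infty$ is allowed when $\theta\ge n^{-1/5}$.

**Corollary 2.4.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for any kernel, if $n\ge C_\varepsilon k$ and (2.2) holds. W.h.p. there are a sign and a shift $l$ with
$$\|\bar a\mp s_l[a_0]\|\le\varepsilon,\qquad\tfrac1m\|\bar x\mp\theta^{-1/2}s_{-l}[x_0]\|^2\le\varepsilon .$$

Here $s_l[a_0]$ is the whole kernel, with no truncation. Both results are proved in Appendix A.

The theorem also says more than was known for incoherent kernels. Let $p=\max_l\|a_l\|^2$ and $\zeta=\zeta(q_t)$. At most $\mu^{-1/2}$ entries of $\zeta$ exceed $\mu^{1/4}$ in size, and by Gershgorin's theorem their squares sum to at most $p+\sqrt\mu$. So
$$(1-\varepsilon)p^2\le\|\zeta\|_4^4\le\|\zeta\|_\infty^2(p+\sqrt\mu)+\sqrt\mu ,$$
and some $l$ has $\|a_l\|^2\ge\zeta_l^2\ge p-C(\varepsilon+\sqrt\mu)$. The algorithm therefore selects a preconditioned shift truncation of nearly maximal norm.

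## 3 Asymptotic Dynamics

This section does not use convolution. Let $A$ be any $n\times N$ matrix with
$$N\le2n,\qquad\|A\|\le2,\qquad\max_{\|q\|=1}\|A^Tq\|_4=1 .$$
Put $G=A^TA$ and
$$F(q)=A(A^Tq)^3,\qquad H(q)=A\operatorname{diag}\big((A^Tq)^2\big)A^T,\qquad\lambda(q)=\|A^Tq\|_4^4/\|q\|^4\le1 .$$
Then $\|A^Tq\|_\infty\le\|q\|$. By Hölder's inequality, $\|F(q)\|\le\|q\|^3$ and $\|H(q)-H(q')\|\le\|q-q'\|\,\|q+q'\|$.

We will also use that, for convex differentiable $f$, unit $q$ and $\alpha\in(0,\infty]$,
$$f(q')\ge f(q),\qquad\text{where }q'=\mathcal P_{\mathbb S}[q+\alpha\nabla f(q)]. \tag{3.1}$$
Indeed, $q'$ maximizes $\langle q+\alpha\nabla f(q),\cdot\rangle$ on the sphere, and $\langle q,q'-q\rangle\le0$. Hence $\langle\nabla f(q),q'-q\rangle\ge0$.

**Theorem 3.1.** For every $\varepsilon>0$ there is $\delta>0$ such that the following holds. Suppose there are $J\ge n^{1-\delta}$ unit vectors $z_j$ with $\lambda(z_j)\ge1-\delta$ and $\|[z_1,\dots,z_J]\|\le5$. Let $g\sim\mathcal N(0,\sigma^2I_n)$, where $\sigma^2=1/(2\log n)$. Then w.h.p., simultaneously for all $\alpha\in[1/60,3n^{1/5}]$ and all maps $\hat F$ with $\|\hat F(q)-F(q)\|\le n^{-7/4}\|q\|^3$, the iteration
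$$q_0=g,\qquad q_{t+1}=q_t+\Delta_t\hat F(q_t),\qquad\Delta_t=\alpha/\|q_t\|^2 \tag{3.2}$$
satisfies $\lambda(q_t)\ge1-\varepsilon$ for some $t\le n$.

The iteration discretizes the *exact flow* $\dot q=F(q)$, along which
$$\lambda(q)\text{ is nondecreasing},\qquad\tfrac{d}{ds}\|q\|^{-2}=-2\lambda(q). \tag{3.3}$$
A unit vector therefore needs time at least $1/2$ to blow up, and only nearly optimal vectors come close to this time. With our choice of $\sigma$, the largest localized components of $g$, which we call peaks, have norm about one. We will show that peaks evolve separately, that some peak blows up at time about $1/2$, and that the first to blow up takes over.

Fix $\omega>0$ small in terms of $\varepsilon$. With $c_0$ a sufficiently small absolute constant, set
$$\beta=\omega^2/100,\qquad\gamma=c_0\beta,\qquad\eta=\gamma/100,\qquad K=1/\eta,\qquad\bar s=\tfrac12+\eta .$$
Then take $\delta$ small in terms of $\omega$, and $n$ large.

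### 3.1 A Single Peak

Let $v:[0,\infty)\to[-\omega,\omega]^N$ be continuous. Consider
$$\dot h=A\big[(v+A^Th)^3-v^3\big],\qquad\tfrac12\le\|h(0)\|\le1+\omega, \tag{3.4}$$
with blow-up time $T\le\infty$. Call the solution *fast* if $\|h(s)\|\ge1/\omega$ for some $s\le\frac12+\omega$.

**Lemma 3.2.**

(i) A fast solution satisfies $\lambda(h(s))\ge1-C\sqrt\omega$ and $\frac13\le(T-s)\|h(s)\|^2\le1$ on $[0,T)$.

(ii) Suppose two fast solutions with the same $v$ start on the same ray, at radii $r<r'$. Then $T-T'\ge c(r'-r)^2$.

By (i), every solution of (3.4) satisfies
$$\|h(s)\|^2\le\omega^{-2}+(T-s)^{-1}\qquad(s\le\bar s,\ s<T). \tag{3.5}$$

**Proof.** (i) Write $\rho=\|h\|$, $u=h/\rho$, $\lambda=\lambda(u)$ and $f=F(u)-\lambda u$. Since the cube is increasing, $\rho$ is nondecreasing. Also $\dot h=F(h)+O(\omega\rho^2)$, so
$$\tfrac d{ds}\rho^{-2}=-2\lambda+O(\omega),\qquad\dot u=\rho^2f+O(\omega\rho),$$
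$$\dot\lambda=4\langle f,\dot u\rangle\ge4\rho^2\|f\|^2-C\omega\rho\|f\|\ge-C\omega^2 .$$
Integrate the first identity up to the time $s'\le\frac12+\omega$ at which $\rho$ reaches $1/\omega$. This gives $\rho(0)=1+O(\omega)$, $s'\ge\frac12-C\omega$ and $\int_0^{s'}(1-\lambda)\le C\omega$.

On $[0,\frac14]$ we have $\rho\le2$, so $\lambda$ is $C$-Lipschitz there. Hence $\lambda(0)\ge1-C\sqrt\omega$. The bound on $\dot\lambda$ preserves this up to time $\min\{T,1\}$. The first identity now forces $T<1$ and
$$T-s=\big(\tfrac12+O(\sqrt\omega)\big)\rho^{-2}. \tag{3.6}$$

(ii) Near-optimality yields a spectral gap. First, $\|H(u)u-u\|^2=\|F(u)-u\|^2\le2-2\lambda$. Next, let $w\perp u$ be a unit vector. Averaging $\|A^T(u\pm tw)\|_4^4\le(1+t^2)^2$ over the two signs gives $\lambda+6t^2\langle w,H(u)w\rangle\le(1+t^2)^2$. Optimizing over $t$,
$$3\langle w,H(u)w\rangle\le1+\sqrt{1-\lambda}.$$
We also have $\|\dot u\|\le C\omega^{1/4}\rho^2$.

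Let $d=h'-h$, $p=\langle d,u\rangle$ and $p_\perp=\|d-pu\|$. Fix a small absolute constant $\vartheta$. While $\|d\|\le2\vartheta\rho$, we have $\dot d=\rho^2(3H(u)+O(\vartheta+\omega))d$, and therefore
$$\dot p\ge\rho^2\big(3p-\tfrac14\|d\|\big),\qquad\dot p_\perp\le\rho^2\big(p_\perp+\tfrac14\|d\|\big).$$
Initially $p_\perp=0<p=r'-r\le C\omega$. So the cone $p_\perp\le p$ is preserved until $p=\vartheta\rho$.

In this cone $\dot p\ge\frac52\rho^2p$, while $\dot\rho\le\frac54\rho^3$. Thus $p/\rho^2$ is nondecreasing, and $p/\rho\ge\rho(r'-r)/2$. It follows that $p$ reaches $\vartheta\rho$ at a time when $\rho\le2\vartheta/(r'-r)$. At that time $\|h'\|\ge(1+\vartheta)\rho$. Applying (3.6) to both solutions gives $T-T'\ge\vartheta\rho^{-2}/2\ge c(r'-r)^2$. ∎

### 3.2 Localization

Choose an odd $C^2$ function $\chi$ with $\chi(x)=x^3$ on $[-2K,2K]$ and $|\chi'|,|\chi''|\le C_\omega$. Let $\Phi_s(g)$ be the *truncated flow* $\dot q=A\chi(A^Tq)$ started at $g$, and put $b(s;g)=A^T\Phi_s(g)$. For $s\le1$, both maps are odd and $C_\omega$-Lipschitz in $g$.

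Lemma 3.3 will supply orthogonal projections $\Pi_1,\dots,\Pi_N$. Given these, define
$$g^l=g-\Pi_lg,\qquad b=b(\cdot\,;g),\qquad b^l=b(\cdot\,;g^l),\qquad d^l=b^l-b .$$
Note that $g^l$ and $\Pi_lg$ are independent. The *peaks* and the *large coordinates* are
$$\mathcal P=\{l:\|\Pi_lg\|^2\ge1-3\eta\},\qquad\mathcal L=\{j:\max_{s\le\bar s}|b_j(s)|\ge K\}.$$
Let $v^l$ be $b^l$ clipped entrywise to $[-\omega,\omega]$. For $l\in\mathcal P$, let $h_l$ solve (3.4) with $v=v^l$ and $h_l(0)=\Pi_lg$. Write $T_l$ for its blow-up time, and $\xi^l=A^Th_l$.

**Lemma 3.3.** There are deterministic projections $\Pi_l$ of rank at most $C_\omega$, and a deterministic symmetric matrix $\Omega$ with nonnegative entries and $\Omega_{jj}\ge1$, such that w.h.p.:

(a) $|\mathcal P|\le n^{4\eta}$, $\|\Pi_lg\|\le1+\omega$ for all $l$, and $\|b(s)\|_\infty\le C_\omega$ for $s\le1$.

(b) $\mathcal L\subseteq\mathcal P$, and $\|b(s)\|_\infty$ first reaches $K$ at a time $s_K\in(0,\frac12+\frac\eta2]$.

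(c) $d^l_j(s)^2+\xi^l_j(s)^2\le\Omega_{lj}$ for all $l\in\mathcal P$, all $j$, and $s\le\min\{\bar s,T_l-n^{-2\gamma}\}$.

(d) $\sum_j(\Omega^2)_{lj}\,\mathbf 1\{\max_{s\le1}|b^l_j(s)|>\omega\}<n^{-\beta}$ for all $l\in\mathcal P$.

The proof is in Appendix B. We work on this event from now on.

Call $l$ and $j$ *adjacent* if $(\Omega^2)_{lj}\ge n^{-\beta}$, where $\Omega^2$ is the matrix square. Note that $(\Omega^2)_{lj}\ge\Omega_{lj}$. By (d), $|b^l_j|\le\omega$ whenever $j$ is adjacent to a peak $l$.

### 3.3 Superposition of Peaks

Let $\mathcal B$ be a maximal set of pairwise nonadjacent peaks. It is nonempty by (b). Put
$$T_*=\min_{l\in\mathcal B}T_l,\qquad s_*=\min\{\bar s,T_*-n^{-2\gamma}\}.$$
For $\mathcal B'\subseteq\mathcal B$, define
$$Q(s)=\Phi_s(g)+\sum_{l\in\mathcal B}\big(\Phi_s(g^l)-\Phi_s(g)\big)+\sum_{l\in\mathcal B'}h_l(s).$$
Thus $Q(0)=g-\sum_{l\in\mathcal B\setminus\mathcal B'}\Pi_lg$.

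**Lemma 3.4.** On $[0,s_*]$,
$$\|A^TQ\|_\infty\le C_\omega+(T_*-s)^{-1/2},\qquad\|\dot Q-F(Q)\|\le n^{-\beta/5}.$$

**Proof.** Write $X=A^TQ=b+\sum_{l\in\mathcal B}e^l$, where $e^l=d^l+\mathbf 1\{l\in\mathcal B'\}\xi^l$. By nonadjacency, for each coordinate $j$ at most one $l\in\mathcal B$ has $\Omega_{lj}\ge n^{-\beta/2}$. Call it the *owner* of $j$. It is adjacent to $j$. By (c), every other $l\in\mathcal B$ satisfies
$$|d^l_j|+|\xi^l_j|\le2n^{-\beta/4}. \tag{3.7}$$
Together with (a), (3.5) and $\|d^l\|\le C_\omega$, this proves the first bound.

Next, $\dot Q=AZ+O(n^{-\beta/2+C\gamma})$, where
$$Z=\chi(b)+\sum_{l\in\mathcal B}\big(\chi(b^l)-\chi(b)\big)+\sum_{l\in\mathcal B'}\big((b^l+\xi^l)^3-(b^l)^3\big).$$
The error comes from replacing $v^l$ by $b^l$. These differ only where $|b^l_j|>\omega$, and on that set $\xi^l$ has norm at most $n^{-\beta/2}$, by (c) and (d). We now compare $Z$ with $X^3$.

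*Coordinates $j\in\mathcal L$.* Choose $l\in\mathcal B$ adjacent to $j$, taking the owner if there is one. Such an $l$ exists because $j\in\mathcal P$ and $\mathcal B$ is maximal. Then
$$|b^l_j|\le\omega,\qquad X_j=b_j+e^l_j+O(n^{4\eta-\beta/4}). \tag{3.8}$$
In particular $\chi(b^l_j)=(b^l_j)^3$. By (3.7), both $Z_j$ and $X_j^3$ equal $(b_j+e^l_j)^3+O(n^{-\beta/4+C\gamma})$. There are at most $n^{4\eta}$ such coordinates.

*Coordinates $j\notin\mathcal L$.* Here $|b_j|\le K$ and every $|b^l_j|\le K+1$, by (d) for the owner and by (3.7) for the others. So $\chi$ acts as the cube, and only cross terms remain:
$$|X_j^3-Z_j|\le n^{C\gamma}\sum_{l\ne l'}|e^l_je^{l'}_j| .$$
By (c), $\|e^le^{l'}\|^2\le4(\Omega^2)_{ll'}<4n^{-\beta}$.

Altogether $\|\dot Q-F(Q)\|\le n^{-\beta/4+C\gamma}\le n^{-\beta/5}$. ∎

### 3.4 Proof of Theorem 3.1

**Tracking.** On the unit ball around $Q(s)$, the Lipschitz constant of $F$ is at most $C(1+\|A^TQ\|_\infty)^2$. By Lemma 3.4, its integral over $[0,s_*]$ is at most $C_\omega+C\gamma\log n$. By Gronwall's inequality, any path from $Q(0)$ with $\|\dot q-F(q)\|\le n^{-\beta/5}$ stays within $n^{-\beta/5+C\gamma}=o(1)$ of $Q$ on $[0,s_*]$. This applies to the exact flow.

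With $\mathcal B'=\mathcal B$, it also applies to the iterates, interpolated linearly between the times $s_t=\sum_{t'<t}\Delta_{t'}$. To check this, note that w.h.p. $\|g\|^2=(1+o(1))n\sigma^2$, so $\|Q\|=o(\sqrt n)$. Since $\|q_{t+1}\|\ge(1-\alpha n^{-7/4})\|q_t\|$, we have
$$\|q_t\|\ge\|g\|/2,\qquad\Delta_t\le n^{-3/4}\qquad(t\le n).$$
While the interpolant is within distance $1$ of $Q$, we have $\|q_t\|^2=o(n)$. So only $o(n)$ steps are taken, and $\|\hat F(q_t)-F(q_t)\|\le n^{-1/4}$. Each step has length at most $n^{-1/4+4\gamma}$. Hence $\|\dot q-F(q)\|\le n^{-1/5}$, as required.

**The first blow-up is early.** We claim that $T_*\le\bar s$. Otherwise $s_*\ge s_K$. The exact and truncated flows from $g$ agree up to time $s_K$. So with $\mathcal B'=\mathcal B$, some $j\in\mathcal L$ has $|X_j(s_K)|=K+o(1)$. By (3.8), some $l\in\mathcal B$ has $\|h_l(s_K)\|\ge K-1$. This solution is fast, so $T_l\le s_K+(K-1)^{-2}\le\bar s$, a contradiction.

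Let $l_*\in\mathcal B$ attain $T_*$. Then $h_{l_*}$ is fast, and $s_*=T_*-n^{-2\gamma}$.

**There are no ties.** Let $p^l$ be the exact flow from $g^l$, and let $S_l\le\infty$ be the first time at which $\|A^Tp^l\|_\infty\ge n^{\gamma/2}$. We claim that w.h.p.
$$|T_l-S_l|>n^{-\gamma/2}\quad\text{for every peak $l$ with $h_l$ fast.} \tag{3.9}$$

Condition on $g^l$ and on the direction of $\Pi_lg$. This fixes $v^l$ and $S_l$. By Lemma 3.2(ii), the radii $\|\Pi_lg\|$ that violate (3.9) lie in an interval of length $Cn^{-\gamma/4}$. The radius is independent of the conditioning, and its density on $[\sqrt{1-3\eta},\infty)$ is at most $n^{-1+3\eta+o(1)}$. A union bound over $l$ gives failure probability $n^{3\eta-\gamma/4+o(1)}=o(1)$.

Write $p=p^{l_*}$ and apply tracking with $\mathcal B'=\mathcal B\setminus\{l_*\}$. Lemma 3.4 shows that $S_{l_*}\ge T_*-n^{-\gamma/2}$. By (3.9), it follows that
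$$\|A^Tp(s)\|_\infty\le n^{\gamma/2}\qquad\text{for }s\le T_*+n^{-\gamma/2}. \tag{3.10}$$
Subtracting the two versions of $Q$ shows that $D_t:=q_t-p(s_t)$ equals $h_{l_*}(s_t)+o(1)$ when $s_t\le s_*$. At the last such step, Lemma 3.2(i) gives
$$\|D_t\|\ge n^\gamma/2,\qquad\lambda(D_t)\ge1-C\sqrt\omega .$$

**The winner takes over.** Continue until $\|D_t\|\ge n$. We show by induction that throughout this phase
$$t<n,\qquad\|D_t\|\ge n^\gamma/2,\qquad\lambda(D_t)\ge0.9,\qquad s_t\le s_*+n^{-7\gamma/4}.$$
Under these conditions, (3.10) gives $\|\dot p\|\le Cn^{1/2+3\gamma/2}$, and hence $\|p\|\le\sqrt n$. Write $D_{t+1}=D_t+\Delta_t(F(D_t)+r_t)$. The remainder $r_t$ has three parts:

- $F(p+D_t)-F(p)-F(D_t)$, of norm at most $C(n^{\gamma/2}\|D_t\|^2+n^\gamma\|D_t\|)$;
- $\hat F(q_t)-F(q_t)$, of norm at most $n^{-7/4}(\sqrt n+\|D_t\|)^3$;
- the variation of $F(p)$ during the step, of norm at most $Cn^\gamma\Delta_tn^{1/2+3\gamma/2}\le1$.

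Hence $\|r_t\|\le Cn^{-\gamma/2}\|D_t\|^3$.

Put $\nu_t=\Delta_t\|D_t\|^2$. By (3.1), the unperturbed step does not decrease $\lambda$, and it multiplies the norm by at least $1+0.9\nu_t$. Therefore
$$\|D_{t+1}\|\ge(1+\nu_t/2)\|D_t\|,\qquad\lambda(D_{t+1})\ge\lambda(D_t)-Cn^{-\gamma/2}\min\{\nu_t,1\}.$$
The first inequality gives $\sum_t\min\{\nu_t,1\}\le C\log n$. So the total loss in $\lambda$ is $o(1)$.

Steps with $\nu_t\le1$ have $\Delta_t\le C(\|D_t\|^{-2}-\|D_{t+1}\|^{-2})$. There are $O(\log n)$ other steps, each with $\Delta_t\le n^{-3/4}$. So the phase lasts time $O(n^{-2\gamma})$.

Finally, $\Delta_t\ge c/n$ if $\|D_t\|\le\sqrt n$, and $\nu_t\ge c$ otherwise. So the phase has $o(n)$ steps. This closes the induction.

At the end, $\|D_t\|\ge n$ and $\|p\|\le\sqrt n$. Thus $\lambda(q_t)\ge1-C\sqrt\omega-o(1)\ge1-\varepsilon$. ∎

## 4 Large Sample Concentration

We return to the matrix $A$ of Section 2. Let $\kappa_4=3(1-\theta)/\theta$.

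**Lemma 4.1.** Under (2.2), w.h.p. $YY^T$ is invertible, and there is an orthogonal matrix $U$, depending only on $y$, with the following property. Uniformly over unit $q$, with $\tilde q=U^Tq$,
$$\zeta(q)=A^T\tilde q+O(n^{-1.9}),\qquad-U^T\nabla\psi(q)=3\tilde q+\kappa_4\big(A(A^T\tilde q)^3+O(n^{-1.9})\big).$$
In particular, $-4\psi(q)=3+\kappa_4\big(\|A^T\tilde q\|_4^4+O(n^{-1.9})\big)$.

**Proof.** Let $\tilde x_i=\theta^{-1/2}(x_0(i+j))_{-2k<j<n+k}$, and pad $A$ with zero columns to match. Put $M_r=\frac1m\sum_i\tilde x_i^{\otimes r}$.

Consider an entry of $M_4$ with $d$ distinct indices. It averages $m$ monomials, each with second moment at most $C\theta^{d-4}$ and each independent of all but at most $16$ others. There are at most $Cn^d$ such entries. Since $\theta n\ge1$, we get $\mathbb E\|M_4-\mathbb EM_4\|_F^2\le Cn^4/m$. Similarly, $\mathbb E\|M_2-I\|_F^2\le Cn^2/m$. By Markov's inequality, w.h.p.
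$$\|M_2-I\|\le n^{-1.9},\qquad\sup_{\|\zeta\|=1}\|M_4(\cdot,\zeta,\zeta,\zeta)-3\zeta-\kappa_4\zeta^3\|\le\kappa_4n^{-1.9}. \tag{4.1}$$

Let $S=AM_2A^T=I+O(n^{-1.9})$. The vectors $\hat y_i$ and $S^{-1/2}A\tilde x_i$ differ by an invertible linear map, and both have identity sample covariance. So that map is an orthogonal matrix $U$. Therefore
$$\langle\hat y_i,q\rangle=\langle\tilde x_i,\zeta'\rangle,\qquad\zeta'=A^TS^{-1/2}\tilde q,\qquad\zeta(q)=\mathcal P_{\mathbb S}[\zeta'], \tag{4.2}$$
and $-U^T\nabla\psi(q)=S^{-1/2}AM_4(\cdot,\zeta',\zeta',\zeta')$. The claims follow from (4.1), $AA^T=I$ and $\kappa_4\ge1/3$. ∎

The matrix $U$ need not be close to the identity. A uniformly random start is unaffected by $U$, so no condition number enters the sample size.

## 5 Discussions

**Global Geometry.** The parameters $\kappa$ and $\mu$ can be arbitrarily close to ideal without the sphere being benign. The kernels in Theorem 2.1 are specially built, so the whole-sphere question for a uniformly random kernel remains open. Theorem 2.3 gives the algorithmic conclusion that such a statement was meant to provide, for every kernel and with a global optimum.

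**Sample Complexity and Accuracy.** The bound $m\ge\theta^2n^8$ comes from a crude Frobenius estimate. For generic kernels it is larger than the bound of [ZKW18]. The results are asymptotic in $n$, and recovery is to a prescribed accuracy, not exact. We do not know whether the irregular window lengths, which may include $n=k$ for a given kernel, are real exceptions.

**Other Models.** Theorem 3.1 uses symmetry only through a large supply of well-spread near-optimizers. Translations provide such a supply for images and for convolutional dictionaries too, so these are natural next applications.

# Appendix

## A Proof of the Main Theorem and Corollary

**Proof of Theorem 2.3.** Take $\delta\le1/5$ from Theorem 3.1, applied with accuracy $\varepsilon/2$.

Let $\zeta^\circ$ be a unit response attaining $\Lambda_{n-\ell}$. Its filter fits into the window of length $n$ in $\ell+1\ge n^{1-\delta}$ positions. So $\ell+1$ consecutive shifts $\zeta^{(j)}$ of $\zeta^\circ$ lie in the row space of $A$. Define
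$$z_j=\mathcal P_{\mathbb S}\big[A(\zeta^{(j)})^3\big].$$
This is one power step from the unit vector $A\zeta^{(j)}$. By (3.1),
$$\|A^Tz_j\|_4^4\ge\Lambda_{n-\ell}\ge(1-\delta)\Lambda_n .$$
The normalizing factors are at least $\Lambda_{n-\ell}\ge1/5$. By Young's inequality, the matrix with columns $(\zeta^{(j)})^3$ has norm at most $\|(\zeta^\circ)^3\|_1\le1$. Hence $\|[z_j]\|\le5$, and $\Lambda_n^{-1/4}A$ satisfies the hypotheses of Theorem 3.1.

The point $U^Tq_0$ is uniform and independent of $y$, so we may write it as $g/\|g\|$. By Lemma 4.1, the points $U^Tq_t$ are the normalized iterates of (3.2) for the matrix $\Lambda_n^{-1/4}A$. Here $\hat F$ is homogeneous of degree three with error $O(n^{-1.9})\|q\|^3$, and
$$\alpha=\Lambda_n\frac{\tau\kappa_4}{1+3\tau}\in[1/60,\,3n^{1/5}].$$
So w.h.p. $\|A^TU^Tq_t\|_4^4\ge(1-\varepsilon/2)\Lambda_n$ for some $t\le n$. Since $-\psi$ is convex, (3.1) shows that $\psi(q_t)$ is nonincreasing. Lemma 4.1 now gives both conclusions for all later $t$. ∎

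**Proof of Corollary 2.4.** Let $\varepsilon'=\varepsilon/10$. If $C_\varepsilon$ is large, then $n$ is regular. Theorem 2.3 and (2.1) then give $\|\zeta\|_4^4\ge1-\varepsilon'$ for $\zeta=\zeta(q_n)$. So some entry has $\zeta_l^2\ge1-\varepsilon'$. With $e_l$ the coordinate vector,
$$\|\zeta\mp e_l\|^2\le2\varepsilon',\qquad\|\zeta^3\mp e_l\|_1\le3\varepsilon' .$$
The first bound, with (4.1) and (4.2), proves the claim for $\bar x$. The same two displays give
$$\frac1{m\kappa_4}\sum_i\tilde x_i\big(\bar x(i)^3-3\bar x(i)\big)=\zeta^3+O(n^{-1.9}).$$
Convolving with $a_0$ shows that $\bar a$ is the normalization of $a_0*\zeta^3+O(\sqrt k\,n^{-1.9})$. By Young's inequality, $\|a_0*\zeta^3\mp s_l[a_0]\|\le3\varepsilon'$. ∎

## B Localization (Lemma 3.3)

### B.1 Tools

Let $g$ be a centered Gaussian vector with covariance at most $\sigma^2I$. We use three standard facts (see [Led96]).

- **Poincaré inequality.** If $f$ is odd and $L$-Lipschitz, then $\mathbb Ef(g)^2\le L^2\sigma^2$.
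- **Isoperimetry.** If a closed set has probability at least $1/2$, then $g$ is within distance $2$ of it with probability at least $1-e^{-2/\sigma^2}=1-n^{-4}$.
- **Tail bound.** For a projection $\Pi$ of bounded rank and fixed $r>0$, $\mathbb P(\|\Pi g\|\ge r)\le n^{-r^2+o(1)}$.

We also use Slepian's lemma: among centered Gaussian vectors with equal variances, smaller covariances give a stochastically larger maximum.

**Lemma B.1 (Entrywise Gronwall).** Let the matrix $W$ and the vector $w$ have nonnegative entries, and let $f\ge0$ be a scalar function with $\int f\le\Gamma$. If $d$ is continuous and
$$|d(s)|\le\sqrt w+\int_0^sf(t)\sqrt{Wd(t)^2}\,dt,$$
then $d(s)^2\le e^{\Gamma(I+W)}w$.

**Proof.** The map $u\mapsto\sqrt{Wu^2}$ is monotone and sublinear on nonnegative vectors. Iterating the hypothesis gives $|d|\le\sum_{r\ge0}\frac{\Gamma^r}{r!}\sqrt{W^rw}$. Now apply Cauchy–Schwarz. ∎

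The hypothesis will always come from the inequality
$$|R(c\,d)|\le\|c\|\sqrt{R^{\circ2}d^2}, \tag{B.1}$$
valid for vectors $c,d$ and a matrix $R$ with entrywise square $R^{\circ2}$.

### B.2 Each Coordinate Depends on Few Directions

The matrix $W_0=G^{\circ2}$ is symmetric, with row sums at most $16$. Let $\|h\|,\|h'\|\le3$. On $[0,1]$, the trajectories $b(\cdot\,;h)$ and $b(\cdot\,;h')$ solve $\dot b=G\chi(b)$ and have norm at most $C_\omega$. Moreover, $|\chi(x)-\chi(x')|\le C_\omega(|x|+|x'|)|x-x'|$.

Apply (B.1) and Lemma B.1, and put $\pi=e^{C_\omega(I+W_0)}$. We obtain
$$|b_l(s;h)-b_l(s;h')|^2\le\langle h-h',V_l(h-h')\rangle,\qquad V_l=\sum_j\pi_{lj}a_ja_j^T .$$
The matrix $\pi$ is symmetric with row sums at most $C_\omega$, so $\operatorname{tr}V_l\le C_\omega$.

Let $\Pi_l$ project onto the eigenvectors of $V_l$ with eigenvalue at least $(\omega/24)^2$. Its rank is at most $C_\omega$, and for $s\le1$,
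$$|b_l(s;h)-b_l(s;h')|\le\omega/4+C_\omega\|\Pi_l(h-h')\|. \tag{B.2}$$
Inverting $V_l$ on the range of $\Pi_l$ shows that every $h$ in this range can be written as
$$h=Aw,\qquad|w_j|\le C_\omega\|h\|\pi_{lj}. \tag{B.3}$$

**Lemma B.2.** Let $g$ be centered Gaussian with covariance at most $\sigma^2I$. For each $l$, with probability at least $1-n^{-4}$,
$$\max_{s\le1}|b_l(s;g)-b_l(s;\Pi_lg)|\le\omega/2 .$$

**Proof.** For any $g_0$ and any $h$ with $\|h\|\le2$, put
$$b^0=b(\cdot\,;g_0),\qquad e=b(\cdot\,;g_0+h)-b^0,\qquad d=e-b(\cdot\,;h).$$
Then $\|e\|\le C_\omega$, $d(0)=0$, and
$$\dot d=G\big[\chi(b^0+e)-\chi(b^0)-\chi(e)\big]+G\big[\chi(e)-\chi(b(\cdot\,;h))\big].$$
The first bracket is bounded entrywise by $C_\omega|b^0||e|$. By (B.1) and Lemma B.1,
$$d(s)^2\le C_\omega e^{C_\omega(I+W_0)}W_0\int_0^1b^0(t)^2dt .$$
The right side does not depend on $h$.

Now let $g_0$ have the law of $g$. By the Poincaré inequality, every entry of $b^0(t)$ and of $\dot b^0(t)$ has second moment at most $C_\omega\sigma^2$. By Markov's inequality, with probability at least $1/2$,
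$$\|\Pi_lg_0\|+\max_{s\le1,\ \|h\|\le2}|b_l(s;g_0+h)-b_l(s;h)|\le C_\omega\sigma .$$
By isoperimetry, with probability at least $1-n^{-4}$ we can write $g=g_0+h$, with $g_0$ in this set and $\|h\|\le2$. Apply (B.2) with $h'=\Pi_lg$. Since $\Pi_l(h-h')=-\Pi_lg_0$, the total error is at most $\omega/4+C_\omega\sigma\le\omega/2$. ∎

### B.3 Proof of (a) and (b)

W.h.p., Lemma B.2 holds for all $l$. The tail bound gives $\max_l\|\Pi_lg\|\le1+\omega$ w.h.p., and $\mathbb E|\mathcal P|\le n^{3\eta+o(1)}$. This proves (a), and also shows that $\|b(0)\|_\infty\le2$.

If $j\in\mathcal L$, the truncated flow from $\Pi_jg$ reaches norm $K-1$ by time $\bar s$. Until then it is the exact flow. So (3.3) gives $\|\Pi_jg\|^{-2}\le2\bar s+(K-1)^{-2}\le1+3\eta$, and $j\in\mathcal P$.

It remains to bound $s_K$. This is the only place where the vectors $z_j$ are used. Since $\|[z_j]\|\le5$, we have $J\le25n$, and each $z_j$ has inner product above $\delta$ with at most $25/\delta^2$ of the vectors. So at least $\delta^2J/25$ of them have pairwise inner products at most $\delta$. Comparing with equicorrelated Gaussians by Slepian's lemma, w.h.p.
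$$\max_j\langle g,z_j\rangle\ge1-2\delta .$$

By (3.3), the exact flow from $z_j$ blows up by time $\frac12+\delta$. Hence there are a deterministic coordinate $l=l(j)$ and a time $s\le\frac12+\delta$ with $|b_l(s;z_j)|=2K$. Let $\Pi'_j$ project onto the span of $z_j$ and the range of $\Pi_{l(j)}$. W.h.p., $\|\Pi'_jg\|\le1+\delta$ for all $j$.

For the maximizing $j$ we then have $\|\Pi_l(g-z_j)\|\le\|\Pi'_jg-z_j\|\le\sqrt{7\delta}$. By (B.2) and Lemma B.2,
$$|b_l(s;g)|\ge2K-\omega-C_\omega\sqrt\delta\ge K .$$
Since $\delta\le\eta/2$, this proves (b). ∎

### B.4 Proof of (c) and (d)

**A linear estimate.** Let $u:[0,1]\to[-B,B]^N$ be continuous. Define $R(s,t)$ on $[0,1]^2$ by
$$\partial_sR=G\operatorname{diag}(u(s))R,\qquad R(t,t)=G .$$
Then $\partial_tR=-R\operatorname{diag}(u(t))G$. So $R$, $\partial_sR$, $\partial_tR$ and $\partial_s\partial_tR$ all have operator norm at most $C_B$. Apply the inequality
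$$\max f^2\le C\iint(f^2+f_s^2+f_t^2+f_{st}^2)$$
to each entry of $R$. It follows that the matrix $W_{ij}=\max_{s,t}R_{ij}(s,t)^2$ has row and column sums at most $C_B$.

Suppose that $\dot d=G((u+c)d)$, $d(0)=Gw$ and $\int\|c\|\le\Gamma$. Duhamel's formula reads
$$d(s)=R(s,0)w+\int_0^sR(s,t)(c\,d)(t)\,dt .$$
By (B.1) and Lemma B.1,
$$d(s)^2\le\|w\|_1\,e^{\Gamma(I+W)}W|w|. \tag{B.4}$$

**An envelope from any nearby point.** Let $g_0$ be any point with $\|g-g_0\|\le2$. Put $b^0=b(\cdot\,;g_0)$, and let $v^0$ be $b^0$ clipped to $[-\omega,\omega]$. On the event (a), the vectors $b-b^0$, $b^l-b^0$ and $v^l-v^0$ have norm at most $C_\omega$. For $l\in\mathcal P$, write $\Pi_lg=Aw$ as in (B.3), so that $\xi^l(0)=-d^l(0)=Gw$. We apply (B.4) twice, on the time interval in (c).

- For $d^l$, take $u=\chi'(b^0)$. Both $B$ and $\Gamma$ are at most $C_\omega$.
- For $\xi^l$, take $u=3(v^0)^2$ and $c=3(v^l)^2-3(v^0)^2+3v^l\xi^l+(\xi^l)^2$. Here $B=3$ is absolute, and (3.5) allows $\Gamma=C_\omega+C\gamma\log n$.

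We conclude that $(d^l_j)^2+(\xi^l_j)^2\le\mathcal K_{jl}(g_0)$, where
$$\mathcal K(g_0)=C_\omega\big(e^{\Gamma_1(I+W_1)}W_1+e^{\Gamma_2(I+W_2)}W_2\big)\pi$$
and the subscripts refer to the two cases. This matrix depends only on $g_0$. Its row and column sums are at most $n^{C\gamma}$, with $C$ absolute.

**A deterministic envelope.** Let $\bar{\mathcal K}=\mathbb E\,\mathcal K(g)$. Each set $\{g_0:\mathcal K_{jl}(g_0)\le2\bar{\mathcal K}_{jl}\}$ has probability at least $1/2$. By isoperimetry, $g$ lies within distance $2$ of every one of these sets with probability at least $1-N^2n^{-4}$. So (c) holds with
$$\Omega=I+2\bar{\mathcal K}+2\bar{\mathcal K}^T .$$
The row sums of $\Omega^2$ are at most $n^{C\gamma}$.

**The background near a peak.** By (3.3), a flow started at norm at most $\omega/4$ has norm at most $\omega/2$ on $[0,1]$. Apply Lemma B.2 to $g^l$ at the coordinate $j$. With the tail bound, this gives
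$$\mathbb P\big(\max_{s\le1}|b^l_j(s)|>\omega\big)\le n^{-4}+n^{-\omega^2/16+o(1)}\le n^{-5\beta}.$$
So the sum in (d) has mean at most $n^{C\gamma-5\beta}$. It depends only on $g^l$, and is therefore independent of the event $l\in\mathcal P$. By Markov's inequality and a union bound, (d) fails with probability at most
$$N\,n^{-1+3\eta+o(1)}\,n^{C\gamma-4\beta}=o(1).\qquad∎$$

## C Spurious Local Minima (Theorem 2.1)

Notation is local to this appendix. We prove the bounds with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. After reversing coordinates, $A_0^Tw=a*w$. Sequences are identified with their generating functions, and all norms are norms of coefficient sequences. The kernel will be a faint pattern followed by a long flat tail.

**The pattern.** Given a sequence $u$, let $f(w)=\|u*w\|_4^4$, and let $H_w$ be the operator of the quadratic form $v\mapsto\sum_i(u*w)_i^2(u*v)_i^2$. A unit vector $w$ is critical for $f$ on the sphere exactly when $H_ww=\lambda w$, where $\lambda=f(w)$.

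Take $u=(1,t)$. At $t=0$, the unit impulse is a nondegenerate critical point on the sphere of $\ell^2(\mathbb Z)$, and $H_w$ has rank one. By the implicit function theorem, for small $t>0$ there is a critical point $w$ with $0\preceq H_w\preceq\lambda/6$ on $w^\perp$.

This $w$ has infinite support, since otherwise $H_ww$ would have longer support than $w$. So $w$ is not proportional to a reversed shift of $u$, and $\|u*w\|_\infty<\|u\|$.

Now replace $u$ and $w$ by their $d$-th tensor powers on $\mathbb Z^d$. Then $H_w$ becomes its own tensor power, so criticality and the bound $\lambda/6$ persist. For large $d$ we get $\|u*w\|_\infty\le\frac\varepsilon2\|u\|$. Rescale $u$ so that $\|u\|_1\le\varepsilon$, and put $\vartheta=c\lambda$, with $c$ a small absolute constant.

Truncate $w$ to a large box and renormalize, so that
$$\|H_ww-\lambda w\|\le\vartheta^3,\qquad H_w\preceq\lambda/5\ \text{ on }w^\perp,\qquad\|u*w\|_\infty\le\varepsilon\|u\| ,$$
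where $\lambda$ now denotes the new value $f(w)$. These conditions involve finitely many lattice points. They are therefore preserved by the map $i\mapsto\sum_ji_jS^j$ from $\mathbb Z^d$ to $\mathbb Z$, for large $S$. So we may assume that $u$ is supported in $[0,M]$ and $w$ in $[M,M']$.

By Taylor expansion, every unit $w'$ at angle $\vartheta$ from $w$ satisfies
$$f(w')\le\lambda-\tfrac45\lambda\vartheta^2+C\vartheta^3\le\lambda-\lambda\vartheta^2/2. \tag{C.1}$$

**A flat all-pass sequence.** Measure partial autocorrelations by
$$\nu(B)=\sup_{r\ne0,\ I}\Big|\sum_{i\le I}B_iB_{i+r}\Big| .$$
The function $P(z)=(\varepsilon+z)/(1+\varepsilon z)$ has modulus one on the unit circle. Its coefficients satisfy $\sum_i|P_iP_{i+r}|\le C\varepsilon$ for $r\ne0$. Also $\|P^j\|_\infty<1$ for every power $j\ge1$ of this function, because $P^j$ has unit norm and is not a monomial.

Start from $B=1$, and repeatedly replace $B(z)$ by $B'(z)=B(z)P(z^S)$. As $S\to\infty$, up to an error $o(1)$ in $\ell^1$, the sequence $B'^j$ consists of widely separated copies of $B^j$, weighted by the coefficients of $P^j$. Hence
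$$\|B'^j\|_\infty\le\|P^j\|_\infty\|B^j\|_\infty+o(1),\qquad\nu(B')\le\max\{\nu(B),C\varepsilon\}+o(1).$$
The two terms of the maximum come from lags within one copy and lags between copies.

This produces a rational $B$ of modulus one on the circle, with $\nu(B)\le C\varepsilon$. Any fixed number of its powers can be given arbitrarily small coefficients. Multiply $B$ by $z^{R}$, where $R>2M+M'$.

**The kernel.** With $\check u(z)=u(1/z)$, define
$$a=\frac{u+B}{1+\check uB}=u+\rho,\qquad\rho=(1-u\check u)\sum_{j\ge1}(-\check u)^{j-1}B^j .$$
Then $|a|=1$ on the circle, and $\rho$ is supported beyond $M+M'$. Since $\|u\|_1\le\varepsilon$, we have $\|a-B\|\le C\varepsilon$, and so $\nu(a)\le C\varepsilon$. For any $\xi>0$, the choice of $B$ ensures $\|\rho\|_\infty\le\xi$.

The coefficients of $a$ decay geometrically. Truncate them so that $|a|$ stays within $\xi$ of $1$ on the circle. Then pad $a$ with zeros to any length $k>M'+\deg a$. For every $n\ge k$ we have $A_0A_0^T=I+O(\xi)$. Hence
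$$\kappa\le1+C\xi,\qquad A=(I+O(\xi))A_0,\qquad\mu\le2\nu(a)+C\xi .$$
Normalizing $a$ changes neither $A$ nor $\kappa$. We take $\xi$ small in terms of $u$, $w$ and $\vartheta$.

**The local minimum.** Let $w'=w\cos\vartheta'+v\sin\vartheta'\in\mathbb R^n$, where $v\perp w$ is a unit vector and $0\le\vartheta'\le\vartheta$. Up to position $M+M'$, the sequence $a*w'$ equals $u*w'$. Beyond that position, its $\ell^4$ norm is at most $\|\rho*w\|_4+2\vartheta\le3\vartheta$. Thus
$$\|a*w'\|_4^4\le f(w')+81\vartheta^4,\qquad\|a*w\|_4^4\ge\lambda .$$
By (C.1), $\|A^Tq\|_4^4$ is strictly larger at $w$ than anywhere on the boundary of the spherical cap of radius $\vartheta$ around $w$. Its maximizer $\bar q$ over the cap is therefore a local minimizer of $\varphi$, and $\|A^T\bar q\|_4^4\le C\varepsilon$.

Finally, the inner product of $w$ with column $l$ of $A_0$ is $(a*w)_l$. It vanishes unless $M\le l<k$. In that range the column contains every entry of $u$, so its norm is at least $\|u\|$, while
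$$|(a*w)_l|\le\varepsilon\|u\|+\xi\|w\|_1\le2\varepsilon\|u\| .$$
Passing from $A_0$ to $A$, and from $w$ to $\bar q$, changes the normalized inner products by $O(\xi+\vartheta)$. Hence $|\langle\bar q,a_l\rangle|\le C\varepsilon\|a_l\|$ for all $l$. ∎
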